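\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[]{Randomized Kaczmarz along singular vectors:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger showed that the mean error of Randomized Kaczmarz along a right singular vector with singular value $\sigma$ is multiplied by $1-\sigma^2/\|A\|_F^2$ at each step. We prove this by one scalar computation, applied to the update rule as it stands. It needs no reduction to $Ax=0$, no projection matrices, no gradient and no expansion in singular vectors. The cancellation behind it is the known one; the simplification lies in removing the steps around it. The same computation and one right angle also give Steinerberger's other two theorems.
\end{abstract}

\maketitle

\section{Introduction}
Let $A\in\mathbb{R}^{m\times n}$ be a nonzero matrix with rows $a_1,\dots,a_m$, and let $x\in\mathbb{R}^n$ solve
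$$Ax=b.$$
The method of Kaczmarz \cite{kac} approximates a solution by enforcing one equation at a time. Starting from a fixed $x_0\in\mathbb{R}^n$, it selects an index $i$ and moves by
\begin{equation}\label{step}
x_{k+1}-x_k=\frac{b_i-\langle a_i,x_k\rangle}{\|a_i\|^2}\,a_i .
\end{equation}
In the randomized version of Strohmer \& Vershynin \cite{sv}, each step selects $i$ with probability $\|a_i\|^2/\|A\|_F^2$, independently of the earlier steps. Here $\|A\|_F^2=\sum_i\|a_i\|^2$. For $A$ of full column rank with smallest singular value $\sigma_n$, they proved
$$\mathbb{E}\|x_k-x\|^2\le\left(1-\frac{\sigma_n^2}{\|A\|_F^2}\right)^k\|x_0-x\|^2 .$$
Steinerberger \cite{st} gave an exact formula for the mean error in each singular direction. Related formulas and extensions appear in \cite{alm,berg,cn,egw,gr}. This note is about how little is needed to prove that formula.

\section{Results}
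\subsection{Summary}
The three theorems below are those of \cite{st}, with the same numbering, and Theorem 1 is the main one. They are stated there for $m\ge n$ and full rank; neither assumption is needed.
\begin{enumerate}
\item \S 2.2: averaging the step \eqref{step} against a singular vector gives Theorem 1.
\item \S 2.3: averaging it against the current error gives Theorems 2 and 3.
\item \S 2.4: the convergence towards the smallest singular vector that follows from Theorem 1 concerns the mean error, not individual runs.
\end{enumerate}

\subsection{Decay Along Singular Vectors}
A right singular vector of $A$ with singular value $\sigma$ is a unit vector $v$ with $A^TAv=\sigma^2v$. This equation is all that the proof uses about $v$.

\begin{theorem}[Steinerberger \cite{st}]
If $A^TAv=\sigma^2v$, then for every $k\ge0$
$$\mathbb{E}\langle x_k-x,v\rangle=\left(1-\frac{\sigma^2}{\|A\|_F^2}\right)^k\langle x_0-x,v\rangle .$$
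\end{theorem}

The earlier proofs known to us follow three routes.

\emph{Through the recursion for the error.} Steinerberger \cite{st} shows that $x_k-x$ is itself a Kaczmarz sequence for the homogeneous system, averages one step, and expands in the singular value decomposition. Alderman, Luikart \& Marshall \cite[Lemma 3.1]{alm} compute the required average in one line from $A^TAv=\sigma^2v$. Their lemma together with the recursion for the error is the shortest earlier proof we know, and the closest to ours. Bergou, Boucherouite, Dutta, Li \& Ma \cite[Theorem 7]{berg} follow this route for inconsistent systems, where the recursion has a second term that is averaged separately.

\emph{Through random matrices.} Before \cite{st}, Gower \& Richt\'arik \cite[(2.8) and \S 4]{gr} wrote each step as a random projection of the error and obtained an exact matrix recursion for its mean. Theorem 1 follows by computing the mean projection and pairing with $v$. Epperly, Goldshlager \& Webber \cite[Lemma 1]{egw} give a short version of this recursion that includes least squares problems.

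\emph{Through gradients.} Randomized Kaczmarz is a stochastic gradient method, see \cite{nsw} and \cite[\S 3.3]{gr}. For uniformly sampled stochastic gradient descent, Chen \& Nakatsukasa \cite[Theorem 4.1]{cn} average the step itself, as we do. They identify the result with the gradient of the least squares functional, express it through the Hessian, and apply a lemma proved by Steinerberger's expansion.

The proof in \S 3.1 takes the direct averaging of the step from the third route and the use of $A^TAv=\sigma^2v$ from the first. With this combination no preliminary lemma and no vector recursion is left: the only sequence introduced is the left side of Theorem 1. Like all these proofs, it rests on the cancellation of $\|a_i\|^2$, which goes back to \cite{sv}. We claim a more economical argument and not a new mechanism. Compared with the proof through \cite[Lemma 3.1]{alm}, the saving is a single short step, the recursion for the error.

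That step is removed and not merely left implicit. The homogeneous recursion requires $Ax=b$, whereas \S 3.1 uses only the one scalar equation $\langle b,Av\rangle=\langle Ax,Av\rangle$. The same proof therefore applies to every least squares solution $x$ of an inconsistent system, without the additional term treated in \cite{berg,egw}.

\subsection{Length and Direction of the Error}
Write $\mathbb{E}_k$ for the expectation over the next index, with $x_k$ held fixed. The following identity is stated as an inequality in \cite{st}, and is implicit in \cite{sv}.

\begin{theorem}[\cite{st,sv}]
For every value of $x_k$,
$$\mathbb{E}_k\|x_{k+1}-x\|^2=\|x_k-x\|^2-\frac{\|A(x_k-x)\|^2}{\|A\|_F^2}.$$
\end{theorem}

The last theorem has a separate computation in \cite{st}. It is in fact Theorem 2 divided by $\|x_k-x\|^2$, because the cosine of the angle between consecutive errors is the ratio of their lengths.

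\begin{theorem}[\cite{st}]
Fix $x_k\ne x$ and suppose that $x_{k+1}\neq x$ almost surely. Then
$$\mathbb{E}_k\left\langle\frac{x_k-x}{\|x_k-x\|},\frac{x_{k+1}-x}{\|x_{k+1}-x\|}\right\rangle^2=1-\frac{\|A(x_k-x)\|^2}{\|A\|_F^2\,\|x_k-x\|^2}.$$
\end{theorem}

\subsection{The Mean and Individual Runs}
Suppose that $n\ge2$, that the smallest eigenvalue of $A^TA$ is simple with unit eigenvector $v_n$, and that $\langle x_0-x,v_n\rangle\ne0$. The factors in Theorem 1 are nonnegative and the one belonging to $v_n$ is strictly the largest. Hence the direction of $\mathbb{E}(x_k-x)$ tends to $v_n$ or $-v_n$.

The expectation cannot be dropped here. For $k\ge1$, the error $x_k-x$ is orthogonal to the row $a_i$ just used. If the error is nonzero, Bessel's inequality gives
$$\left\langle\frac{x_k-x}{\|x_k-x\|},v_n\right\rangle^2\le1-\frac{\langle a_i,v_n\rangle^2}{\|a_i\|^2}.$$
Thus, when no row is orthogonal to $v_n$, the normalized error stays a fixed positive distance from $\pm v_n$, although that distance may be small.

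\section{Proofs}
Each $x_k$ takes finitely many values, so all expectations are finite sums. Sums over $i$ run over the nonzero rows. A zero row is never selected and gives a zero entry of $Av$, so omitting it changes nothing below.

\subsection{Proof of Theorem 1}
\begin{proof}
Let $c_k=\mathbb{E}\langle x_k-x,v\rangle$. The index in \eqref{step} is independent of $x_k$, so
\begin{equation}\label{main}
\begin{aligned}
c_{k+1}-c_k&=\mathbb{E}\sum_i\frac{\|a_i\|^2}{\|A\|_F^2}\,\frac{b_i-\langle a_i,x_k\rangle}{\|a_i\|^2}\,\langle a_i,v\rangle\\
&=\frac{\mathbb{E}\langle b-Ax_k,Av\rangle}{\|A\|_F^2}
=\frac{\mathbb{E}\langle x-x_k,A^TAv\rangle}{\|A\|_F^2}
=-\frac{\sigma^2}{\|A\|_F^2}\,c_k .
\end{aligned}
\end{equation}
Hence $c_k=(1-\sigma^2/\|A\|_F^2)^k\,c_0$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Fix $x_k$ and put $e=x_k-x$ and $e'=x_{k+1}-x$. Both $x_{k+1}$ and $x$ satisfy the selected equation, so $e'$ is orthogonal to $a_i$, while $e'-e$ is a multiple of $a_i$. Therefore
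\begin{equation}\label{right}
\|e'\|^2=\langle e',e\rangle .
\end{equation}
The first two equalities in \eqref{main} hold for every fixed vector $v$. Applying them with $v=e$ to one step started at $x_k$, and using $b-Ax_k=-Ae$, we get
\[
\mathbb{E}_k\|e'\|^2-\|e\|^2=\mathbb{E}_k\langle e'-e,e\rangle=\frac{\langle b-Ax_k,Ae\rangle}{\|A\|_F^2}=-\frac{\|Ae\|^2}{\|A\|_F^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
By \eqref{right}, an identity also used in \cite{st}, the random variable in question equals
$$\frac{\langle e,e'\rangle^2}{\|e\|^2\|e'\|^2}=\frac{\|e'\|^2}{\|e\|^2}.$$
Theorem 2 gives its expectation.
\end{proof}

\begin{thebibliography}{9}

\bibitem{alm} S. J. Alderman, R. W. Luikart and N. F. Marshall, Randomized Kaczmarz with geometrically smoothed momentum, arXiv:2401.09415 (2024).

\bibitem{berg} E. H. Bergou, S. Boucherouite, A. Dutta, X. Li and A. Ma, Where have all the Kaczmarz iterates gone?, arXiv:2510.08563 (2025).

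\bibitem{cn} L. Chen and Y. Nakatsukasa, Eigen-componentwise convergence of SGD on quadratic programming, arXiv:2411.06476 (2024).

\bibitem{egw} E. N. Epperly, G. Goldshlager and R. J. Webber, Randomized Kaczmarz with tail averaging, arXiv:2411.19877 (2024).

\bibitem{gr} R. M. Gower and P. Richt\'arik, Randomized iterative methods for linear systems, SIAM J. Matrix Anal. Appl. 36 (2015), 1660--1690; arXiv:1506.03296.

\bibitem{kac} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. S\'er. A 35 (1937), 355--357.

\bibitem{nsw} D. Needell, N. Srebro and R. Ward, Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm, Advances in Neural Information Processing Systems 27 (2014), 1017--1025.

\bibitem{st} S. Steinerberger, Randomized Kaczmarz converges along small singular vectors, arXiv:2006.16978 (2020).

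\bibitem{sv} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009), 262--278.

\end{thebibliography}

\end{document}
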